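\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\hY}{\hat{Y}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Exact Single-Shot Limits of Joint Inference and\\ Reconstruction Under Logarithmic Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An encoder describes a finite-alphabet source $X$ by one of $M$ indices. The decoder must reconstruct $X$ within logarithmic loss $D_1$ and infer a hidden variable within distortion $D_2$ under an arbitrary measure. \"Ulger and Erkip bounded the minimum probability that either task fails, and asked for a tighter bound that remains easy to compute when the number $K$ of possible inferences is small. We determine this probability exactly. It is the smallest value of at most $12^{K-1}$ explicit concave programs in $K$ variables, and it can be computed in $O(K|\cX|+12^KL\log(2L))$ operations, where $L=\lfloor2^{D_1}\rfloor$. For large $K$ we give a random coding bound that is never weaker than their logarithmic loss bound, and a converse of the same form. For memoryless sources, with logarithmic loss on whole blocks, an interior level $D_2$ and nonzero variances, we find the optimal $\log M$ at blocklength $n$ up to $O(1)$. When the two tasks need the same rate, the coefficient of $\log n$ can depend on the excess distortion probability. In a binary example it takes every value in $(-1/2,1/2)$.
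\end{abstract}

\section{Introduction}
A lossy source code is usually judged by how closely its output resembles its input. Often the receiver also needs to draw a conclusion about something that the encoder never sees. A compressed photograph, for instance, may be both displayed and classified. The first use is a direct source coding problem and the second is an indirect one \cite{dobrushin}. The rate distortion function of a code serving both uses was studied in \cite{liu,stavrou}.

\"Ulger and Erkip \cite{ue} posed the single-shot version, in which a code of size $M$ minimizes the probability $\epsilon^*$ that either distortion level is exceeded. They extended the bounds of Kostina and Verd\'u \cite{kv12,kv16} to this setting. For reconstruction under logarithmic loss they proved an achievability bound \cite[Theorem 5]{ue} whose only free parameters are two scalars and a distribution on the inference alphabet. This is attractive when the source alphabet is large and there are few classes. They left open how to tighten the bound while keeping this advantage.

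Without the inference task, Shkel and Verd\'u \cite{sv} found $\epsilon^*$ exactly. For the joint problem, Yang et al.\ \cite{yang} gave further nonasymptotic bounds and a second-order expansion with remainder $O(\log n)$. Their expansion assumes finite reconstruction alphabets and a differentiable rate distortion function. Elkayam and Feder \cite{ef} give an exact expression for the distortion of a fixed code, and bound the optimum by optimizing a prior on the entire reconstruction alphabet. In the third order, the term $-\frac12\log n$ for almost lossless coding is due to Strassen \cite{strassen}, and Tan \cite{tan} recently established the term $+\frac12\log n$ for direct lossy coding.

In this paper we close the gap between the bounds of \cite{ue} when the alphabets are finite and the reconstruction loss is logarithmic. Theorem~\ref{thm:exact} is an identity for $\epsilon^*$ in which every optimization variable is indexed by the $K$ possible inferences. At most $12^{K-1}$ distributions have to be tried, whatever the source, the code size and the distortion levels. The reason is that some optimal code almost coincides with a greedy rule (Theorem~\ref{thm:struct}). As a result, $\epsilon^*$ can be computed in linear time for fixed $K$ and $D_1$ (Theorem~\ref{thm:alg}).

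In block coding $K$ is exponentially large, so we also give bounds suited to that regime (Theorem~\ref{thm:bounds}). They imply \cite[Theorem 5]{ue}, and in an example they reduce the required code size from order $K^2$ to order $K$. For memoryless sources with logarithmic loss on whole blocks, an interior inference distortion level and nonzero variances, we then obtain a third-order expansion (Theorem~\ref{thm:third}). It covers the boundary on which the two tasks need equal rates, where the optimal rate is not differentiable.

Section~\ref{sec:model} describes the model. Section~\ref{sec:exact} contains the exact characterization and its computation. Section~\ref{sec:large} treats large inference alphabets and gives examples, and Section~\ref{sec:conc} concludes. The theorems are proved in the appendices.

\textit{Notation:} We write $\log$ for the binary logarithm and $\ln$ for the natural one. The distributions on $\cX$ form the set $\mathcal P_{\cX}$, and $\imath_X(x)=\log(1/P_X(x))$. The standard normal distribution function is $\Phi$, and $e_k$ is the $k$th unit vector.

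\section{System Model}\label{sec:model}
The pair $(X,Y)\sim P_{XY}$ takes values in a finite set $\cX\times\mathcal Y$, with $P_X(x)>0$ for all $x$. Only $X$ is observed. The decoder outputs a distribution $\hat x\in\mathcal P_{\cX}$, which incurs the loss $d_1(x,\hat x)=\log(1/\hat x(x))$. It also outputs an inference $k\in\hat{\mathcal Y}=\{1,\dots,K\}$, where $K\ge2$, which incurs an arbitrary loss $d_2(y,k)\in[0,\infty)$. The levels $D_1,D_2\ge0$ are finite.

\begin{defn}
A \textit{code of size $M$} consists of an encoder $f:\cX\to\{1,\dots,M\}$ and a decoder $(g_1,g_2):\{1,\dots,M\}\to\mathcal P_{\cX}\times\hat{\mathcal Y}$. The \textit{minimum excess distortion probability} is
\[
\epsilon^*(M,D_1,D_2)=\min_{f,g_1,g_2}\PP\big[d_1(X,g_1(f(X)))>D_1\ \text{or}\ d_2(Y,g_2(f(X)))>D_2\big].
\]
\end{defn}

\subsection{Preliminaries}
Throughout the paper,
\[
L=\lfloor2^{D_1}\rfloor,\qquad \pi(x,k)=\PP[d_2(Y,k)>D_2\mid X=x],\qquad w(x,k)=P_X(x)(1-\pi(x,k)).
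\]
For $\hY\sim P_{\hY}$ put $\eta_x(t)=\PP[\pi(x,\hY)>t]$. In this notation, \cite[Theorem 5]{ue} says that for all $P_{\hY}$, $\gamma\ge0$ and $\epsilon'\in[0,1]$,
\begin{equation}\label{eq:ue}
\epsilon^*\le\epsilon'+(1-\epsilon')\EE[\eta_X(\epsilon')^M]+2^{1-\gamma}\,\EE\Big[\frac{M}{N'}\Big]+\PP[\imath_X(X)>D_1+\log M-\gamma].
\end{equation}
Here $N'=N$ if $N\ge1$ and $N'=M$ otherwise, where $N$ is Binomial$(M,1-\eta_X(\epsilon'))$ given $X$.

Shkel and Verd\'u \cite{sv} observed that a reconstruction under logarithmic loss amounts to a list of $L$ symbols. In the joint problem, the symbols on a list must also share an inference.

\begin{defn}
A \textit{labeling} is a map $a:\cX\to\{0,1,\dots,K\}$, where label $0$ marks a symbol that is given up. Its \textit{loads} are $\ell_k(a)=|a^{-1}(k)|$ for $1\le k\le K$. Its \textit{weight} is $w(a)=\sum_xw(x,a(x))$, with $w(x,0)=0$. It is \textit{feasible} if $\sum_{k=1}^K\lceil\ell_k(a)/L\rceil\le M$.
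\end{defn}

\begin{lemma}\label{lem:label}
The largest weight of a feasible labeling is $1-\epsilon^*(M,D_1,D_2)$.
\end{lemma}
\begin{proof}
Given a code, let $a(x)=g_2(f(x))$ if $g_1(f(x))$ puts mass at least $2^{-D_1}$ on $x$, and let $a(x)=0$ otherwise. Each index accounts for at most $L$ symbols with nonzero label, and they have the same label. Hence $a$ is feasible, and the code succeeds with probability $w(a)$.

Conversely, given a feasible $a$, cut each set $a^{-1}(k)$, $k\ge1$, into $\lceil\ell_k(a)/L\rceil$ lists of size at most $L$. Give each list an index, decoded as the uniform distribution on the list and the inference $k$. Encode the remaining symbols arbitrarily. This code succeeds with probability at least $w(a)$.
\end{proof}

\section{Single-Shot Characterization}\label{sec:exact}
If $|\cX|<ML$, we append dummy symbols with $w(x,\cdot)=0$ until there are $ML$ symbols. They are used only in labelings and do not change the largest weight. Call a labeling \textit{full} if its loads are multiples of $L$ with sum $ML$. Filling the free places on the lists cannot lower the weight, so some optimal labeling is full.

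\begin{defn}
The \textit{greedy labeling} $a^\circ$ takes the $ML$ symbols with the largest values of $\max_kw(x,k)$ and gives each a maximizing label $k\ge1$. All other symbols get label $0$, and ties are broken arbitrarily. With $P^\circ(k)=\ell_k(a^\circ)/(ML)$, the set of \textit{candidate distributions} is
\[
\cT=\Big\{P_{\hY}\in\mathcal P_{\hat{\mathcal Y}}:\ MP_{\hY}\in\mathbb Z^K,\ \ \tfrac12\|P_{\hY}-P^\circ\|_1\le\frac{K-1}{M}\Big\}.
\]
\end{defn}
The greedy labeling is usually infeasible, because its loads need not be multiples of $L$.

\subsection{Exact Excess Distortion Probability}
\begin{theorem}\label{thm:exact}
For every instance of the model of Section~\ref{sec:model} and every $M\ge1$,
\begin{equation}\label{eq:exact}
\epsilon^*(M,D_1,D_2)=\min_{P_{\hY}\in\cT}\ \max_{\mu\in[0,\infty)^K}\left\{\EE\left[\min\Big\{1,\ \min_k\Big(\pi(X,k)+\frac{\mu_k2^{\imath_X(X)}}{ML}\Big)\Big\}\right]-\EE[\mu_{\hY}]\right\}.
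\end{equation}
For each $P_{\hY}\in\cT$, some code of size $M$ has excess distortion probability at most the inner maximum. Moreover, $|\cT|\le(100/9)^{K-1}<12^{K-1}$.
\end{theorem}
\begin{proof}See Appendix~\ref{apx:exact}.\end{proof}

The objective in \eqref{eq:exact} is concave in $\mu$. As in \eqref{eq:ue}, no optimization over $\mathcal P_{\cX}$ appears. The single parameter $2^{-\gamma}$ is replaced by one price $\mu_k$ for each inference. Equal prices $\mu_k=2^{-\gamma}$ already imply the converse $\epsilon^*\ge\PP[\imath_X(X)\ge D_1+\log M+\gamma]-2^{-\gamma}$ of \cite[Corollary 1]{ue}.

The inner maximum comes from linear programming duality. The restriction to $\cT$, out of $\binom{M+K-1}{K-1}$ possible codebook compositions, rests on the next result. Let
\[
r(a)=|\{x:\ a^\circ(x)\ne0,\ a(x)\ne a^\circ(x)\}|
\]
count the greedily chosen symbols that $a$ treats differently.

\begin{theorem}\label{thm:struct}
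Some optimal full labeling $a$ has $r(a)<(K-1)L$. If $L$ is $1$ or a prime power, in particular if $D_1$ is an integer, then one can take
\[
r(a)\le(K-1)(L-1).
\]
For all $K,L\ge2$ there is an instance in which every optimal labeling has $r(a)\ge(K-1)(L-1)$.
\end{theorem}
\begin{proof}See Appendix~\ref{apx:struct}.\end{proof}

The proof finds, among too many departures from $a^\circ$, a subset that can be undone without changing the loads modulo $L$. Using Olson's zero-sum theorem \cite{olson} to compare an optimum with that of a relaxation is an idea of Paat, Weismantel and Weltge \cite{pww}, who obtain maximum norm bounds for mixed-integer programs. Alon, Friedland and Kalai \cite{afk} used related arguments to find divisible subgraphs. We combine the lemma of \cite{pww} with the integrality of flows to bound the total number of departures.

\subsection{Computation}
\begin{theorem}\label{thm:alg}
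Given the table $w$, the value $\epsilon^*(M,D_1,D_2)$ and an optimal labeling can be found with
\[
O\big(K|\cX|+12^KL\log(2L)\big)
\]
arithmetic operations and comparisons. When $K$ is part of the input, computing $\epsilon^*$ is NP-hard for each fixed $D_1\ge\log3$. For such $D_1$, the exponential time hypothesis rules out time $2^{o(K)}|\cX|^{O(1)}$.
\end{theorem}
\begin{proof}See Appendix~\ref{apx:alg}.\end{proof}

The first term is the cost of reading the input, and the second depends on neither $M$ nor the source. By Lemma~\ref{lem:label}, $L$ may be replaced by $\min\{L,|\cX|\}$. Hence for fixed $K$ the exact value costs no more, in order, than sorting the source alphabet. A recent algorithm for general mixed-integer programs \cite{milp}, applied to the formulation in Appendix~\ref{apx:exact}, takes time $2^{O(K)}$ times a polynomial in the input length. In Theorem~\ref{thm:alg} the base is $12$ and the exponential factor does not multiply $|\cX|$.

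\section{Large Inference Alphabets}\label{sec:large}
For large $K$ we draw the inferences at random and then cut their cells into lists. The cutting adds indices instead of multiplying their number. Define
\[
B(m,A)=\min_{P_{\hY}}\ \min_{\cA\subseteq\cX:\,|\cA|\le A}\left\{\PP[X\notin\cA]+\EE\Big[\one\{X\in\cA\}\int_0^1\eta_X(t)^m\,dt\Big]\right\}.
\]
The integral is the random coding term of \cite{kv16} for inference alone.

\begin{theorem}\label{thm:bounds}
In the model of Section~\ref{sec:model}, for integers $m$,
\begin{align}
\epsilon^*(M,D_1,D_2)&\le B\big(m,(M-m+1)L\big),&&1\le m\le M,\label{eq:ach}\\
\epsilon^*(M,D_1,D_2)&\ge B(m,ML)-e^{-m/M},&&m\ge1.\label{eq:conv}
\end{align}
\end{theorem}

\begin{corollary}\label{cor:ue}
For all $P_{\hY}$ and $\gamma\ge0$,
\begin{equation}\label{eq:simple}
\epsilon^*(M,D_1,D_2)\le\EE\Big[\int_0^1\eta_X(t)^M\,dt\Big]+2^{1-\gamma}+\PP[\imath_X(X)>D_1+\log M-\gamma].
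\end{equation}
\end{corollary}
\begin{proof}Both statements are proved in Appendix~\ref{apx:bounds}.\end{proof}

Since $\eta_x$ is nonincreasing, the integral in \eqref{eq:simple} is at most $\epsilon'+(1-\epsilon')\eta_X(\epsilon')^M$. Also $M/N'\ge1$. Thus \eqref{eq:simple} is at least as tight as \eqref{eq:ue} for every choice of parameters, and it removes the factor $\EE[M/N']$.

The two parts of Theorem~\ref{thm:bounds} nearly match. Suppose that size $M$ achieves probability $\epsilon$, and let $m=\lceil M\ln(1/\delta)\rceil$ with $0<\delta<1$. By \eqref{eq:conv}, the bound \eqref{eq:ach} certifies $\epsilon+\delta$ at size $M+m-1$. This costs at most $\log(1+\ln(1/\delta))$ extra bits for any source.

We now let the source consist of $n$ independent copies of $(X,Y)$. The reconstruction is an arbitrary distribution on $\cX^n$, the inference loss is $\sum_id_2(y_i,k_i)$, and the levels are $nD_1$ and $nD_2$. Let $M^*(n,\epsilon)$ be the smallest size with excess distortion probability at most $\epsilon$. Write $\tilde d(x,k)$ and $v(x,k)$ for the mean and variance of $d_2(Y,k)$ given $X=x$, and put
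\[
R_1=H(X)-D_1,\qquad R_2=\min_{P_{\hY|X}:\,\EE[\tilde d(X,\hY)]\le D_2}I(X;\hY).
\]
Call $D_2$ \textit{interior} if $\EE[\min_k\tilde d(X,k)]<D_2<\min_k\EE[\tilde d(X,k)]$. Then $R_2>0$ and $\lambda=-dR_2/dD_2>0$. Let $Q$ be the output distribution of an optimal test channel. The tilted information
\[
\jmath(x)=-\log\sum_kQ(k)2^{\lambda(D_2-\tilde d(x,k))}
\]
does not depend on the choice of that channel and has mean $R_2$ \cite[Lemma 2]{tan}.

\begin{defn}
Let $\sigma_-^2$ and $\sigma_+^2$ be the least and greatest values of $\EE[v(X,\hY)]$ over optimal test channels. Let $(G_1,G_2)$ be centered Gaussian with the covariance of $(\imath_X(X),\jmath(X))$, and let $Z$ be an independent standard normal variable. Set
\[
U=\lambda\min\{\sigma_-Z,\sigma_+Z\},\qquad \Psi(s_1,s_2)=\PP[G_1\le s_1,\ G_2+U\le s_2].
\]
The partial derivatives of $\Psi$ are denoted by $\Psi_1$ and $\Psi_2$.
\end{defn}

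\begin{theorem}\label{thm:third}
Suppose that $D_2$ is interior, that $\imath_X(X)$ and $\jmath(X)$ have positive variances, and that $\sigma_->0$. For each fixed $\epsilon\in(0,1)$,
\[
\log M^*(n,\epsilon)=n\max\{R_1,R_2\}+s\sqrt n+\kappa\log n+O(1),
\]
where $s$ and $\kappa$ are determined as follows.
\begin{enumerate}
\item If $R_1>R_2$, then $\Psi(s,\infty)=1-\epsilon$ and $\kappa=-1/2$.
\item If $R_1<R_2$, then $\Psi(\infty,s)=1-\epsilon$ and $\kappa=1/2$.
\item If $R_1=R_2$, then $\Psi(s,s)=1-\epsilon$ and
\begin{equation}\label{eq:kappa}
\kappa=\frac12\cdot\frac{\Psi_2(s,s)-\Psi_1(s,s)}{\Psi_2(s,s)+\Psi_1(s,s)}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{apx:third}.\end{proof}

The optimal test channel need not be unique. If it is, $G_2+U$ is Gaussian and its variance is the noisy source dispersion of \cite{kv16}. In the first two cases the less demanding task costs only $O(1)$ bits. In the third, both tasks enter the second- and third-order terms.

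\subsection{Examples}
\textit{1) Classification.} Let $Y$ be a function of $X$, let $d_2$ be Hamming distortion and let $D_2<1$. Sort each class by decreasing probability and cut it into consecutive blocks of $L$ symbols, the last possibly shorter. By Lemma~\ref{lem:label}, $1-\epsilon^*$ is the total probability of the $M$ heaviest blocks. The numerical example of \cite{ue} has ten equiprobable classes of seven symbols and $L=64$. Hence $\epsilon^*=\max\{0,1-M/10\}$. At $M=10$ this is zero, whereas \eqref{eq:ue} is at least $0.9^{10}>0.34$.

The gap in rate is unbounded. Let $X$ be uniform on $K$ classes of $L$ symbols each, with $D_1=\log L$. Then $\epsilon^*=0$ at $M=K$, and \eqref{eq:ach} with $m=K$ is below $1/e$ at $M=2K-1$. The right side of \eqref{eq:ue} is at least $1$ unless $\epsilon'<1$ and $2^{-\gamma}\ge K/M$. In that case $\EE[N]=M/K$ for every $P_{\hY}$, and by Jensen's inequality the right side is at least
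\[
\PP[N=0]+\EE\Big[\frac{2K}{N}\one\{N\ge1\}\Big]\ge\EE\Big[\frac{2K}{2K+N}\Big]\ge\frac{2K^2}{2K^2+M}.
\]
So \eqref{eq:ue} needs $M\ge2K^2$ to certify even $\epsilon^*\le1/2$.

\textit{2) Equal rates.} Let $X$ be Bernoulli$(p)$ and let $Y$ be its output through a binary symmetric channel with crossover probability $\delta\in(0,1/2)$. Let $d_2$ be Hamming distortion. For $0<d<p<1/2$ take $D_1=h(d)$ and $D_2=\delta+(1-2\delta)d$, where $h$ is the binary entropy function. Then $R_1=R_2=h(p)-h(d)$, $\jmath(x)=\imath_X(x)-h(d)$ and $\sigma_\pm^2=\delta(1-\delta)$. Thus $G_1=G_2$. If $V$ is their variance and $f_U$ is the density of $U$, then \eqref{eq:partials} in Appendix~\ref{apx:third} gives
\[
\frac{\Psi_2(s,s)}{\Psi_1(s,s)}=2\int_0^\infty e^{(2su-u^2)/(2V)}f_U(u)\,du .
\]
This ratio increases continuously from $0$ to $\infty$ as $s$ ranges over the real line. Hence, as $\epsilon$ decreases from $1$ to $0$, the coefficient $\kappa$ passes through all of $(-1/2,1/2)$.

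\section{Conclusion}\label{sec:conc}
For finite alphabets and reconstruction under logarithmic loss, we have determined the minimum excess distortion probability of joint inference and reconstruction. It is computable in nearly linear time for a fixed number of inferences. For larger inference alphabets we have given nearly matching bounds and, under the hypotheses of Theorem~\ref{thm:third}, a third-order expansion. That expansion leaves out the zero variance cases, including the case in which $Y$ is a function of $X$. We have also not determined the best base in Theorem~\ref{thm:alg}, or the best constant in Theorem~\ref{thm:struct} when $L>1$ is not a prime power.

\appendices
\section{Proof of Theorem \ref{thm:exact}}\label{apx:exact}
Fix nonnegative integers $q_k=MP_{\hY}(k)$ with sum $M$. Let $F(q)$ be the largest weight of a labeling with $\ell_k(a)\le Lq_k$ for all $k$. By Lemma~\ref{lem:label}, $1-\epsilon^*=\max_qF(q)$. The incidence matrix of a bipartite graph is totally unimodular \cite{schrijver}, so
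\[
F(q)=\max\Big\{\sum_{x,k}w(x,k)z_{xk}:\ z\ge0,\ \sum_kz_{xk}\le1,\ \sum_xz_{xk}\le Lq_k\Big\}.
\]
The dual program minimizes $\sum_x\alpha_x+L\sum_kq_k\nu_k$ over $\alpha,\nu\ge0$ with $\alpha_x+\nu_k\ge w(x,k)$. Eliminating $\alpha$ gives
\[
F(q)=\min_{\nu\ge0}\Big\{L\sum_kq_k\nu_k+\sum_x\max\big\{0,\max_k(w(x,k)-\nu_k)\big\}\Big\}.
\]
Substituting $\nu_k=\mu_k/(ML)$ and the definition of $w$ shows that $1-F(q)$ is the inner maximum in \eqref{eq:exact}.

Let $a$ be the optimal full labeling of Theorem~\ref{thm:struct}, whose proof does not use the present theorem. Then $q_k=\ell_k(a)/L$ maximizes $F$. The loads of $a$ and $a^\circ$ have the same sum, so
\[
\frac12\sum_k|\ell_k(a)-\ell_k(a^\circ)|=\sum_k\max\{0,\ell_k(a^\circ)-\ell_k(a)\}\le r(a)<(K-1)L.
\]
Hence $q/M\in\cT$, which proves \eqref{eq:exact}.

To count the candidates, put $u=MP^\circ$. A candidate is determined by $q_1,\dots,q_{K-1}$, which satisfy $\sum_{k<K}|q_k-u_k|\le2(K-1)$. Let $\beta=3/5$. If $u_k$ has fractional part $t$, convexity in $t$ gives
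\[
\sum_{j\in\mathbb Z}\beta^{|j-u_k|}=\frac{\beta^t+\beta^{1-t}}{1-\beta}\le\frac{1+\beta}{1-\beta}=4.
\]
The number of such integer vectors is therefore at most $\beta^{-2(K-1)}4^{K-1}=(100/9)^{K-1}$.

\section{Proof of Theorem \ref{thm:struct}}\label{apx:struct}
We use two known results.
\begin{itemize}
\item Olson \cite{olson}: if $L$ is a prime power, any sequence of more than $d(L-1)$ vectors in $\mathbb Z^d$ has a nonempty subsequence with sum in $L\mathbb Z^d$.
\item Paat, Weismantel and Weltge \cite[Lemma 1]{pww}: if $u_i\in\mathbb Z^d$, $\alpha_i\ge0$ and $\sum_i\alpha_i\ge d\ge1$, then there are $\beta_i\in[0,\alpha_i]$, not all zero, with $\sum_i\beta_iu_i\in\mathbb Z^d$.
\end{itemize}

\begin{lemma}\label{lem:zero}
Let $u_1,\dots,u_r\in\mathbb Z^K$ each have the form $e_j-e_k$, where $j=k$ is allowed. Suppose that $r\ge(K-1)L$, or that $L$ is $1$ or a prime power and $r>(K-1)(L-1)$. Then some nonempty subsequence has its sum in $L\mathbb Z^K$.
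\end{lemma}
\begin{proof}
The coordinates of each $u_i$ sum to zero, so it suffices to consider the first $d=K-1$ of them. The case $L=1$ is trivial, and the prime power case is Olson's theorem. If $r\ge(K-1)L$, apply the second result with $\alpha_i=1/L$. It gives a nonzero $\beta\in[0,1/L]^r$ with $b=\sum_i\beta_iu_i\in\mathbb Z^K$. The polytope
\[
\Big\{t\in[0,1]^r:\ \sum_it_iu_i=Lb\Big\}
\]
contains $L\beta\ne0$, so it has a nonzero vertex. The matrix with columns $u_i$ is the incidence matrix of a directed graph, and hence is totally unimodular. The vertex therefore lies in $\{0,1\}^r$, and its support is the required subsequence.
\end{proof}

Let $\tau$ be the $ML$th largest value of $\max_kw(x,k)$. Put $\bar w(x,k)=w(x,k)-\tau\one\{k\ne0\}$. For every $x$, the label $a^\circ(x)$ maximizes $\bar w(x,\cdot)$ over $\{0,\dots,K\}$. Every full labeling satisfies $w(a)=\tau ML+\sum_x\bar w(x,a(x))$.

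Among the optimal full labelings, choose $a$ to differ from $a^\circ$ at as few symbols as possible. Both labelings give nonzero labels to exactly $ML$ symbols. We can therefore pair the symbols with $a(x)=0\ne a^\circ(x)$ with those having $a^\circ(x)=0\ne a(x)$. A \textit{move} is either one of these pairs, or a single symbol to which $a$ and $a^\circ$ give different nonzero labels. There are exactly $r(a)$ moves, and they are disjoint. Undoing a move, by resetting its symbols to their labels under $a^\circ$, changes the load vector by some $e_j-e_k$.

If $r(a)$ violates the claimed bound, Lemma~\ref{lem:zero} gives a nonempty set of moves whose total effect on the loads lies in $L\mathbb Z^K$. Undo these moves. The new labeling is full, and no term $\bar w(x,a(x))$ has decreased. It is thus optimal and closer to $a^\circ$, a contradiction.

For the last assertion, let $M=K-1$, let $Y\in\{1,\dots,K\}$ be a function of $X$, and use Hamming distortion with $D_2=0$. Classes $1,\dots,K-1$ contain one symbol each. Class $K$ contains $(K-1)(L-1)$ symbols and is less probable than each other class. There are $ML$ symbols, so $a^\circ$ labels all of them correctly. An optimal labeling must label the $K-1$ single symbols correctly, since losing one costs more than all of class $K$. This uses all $M$ lists, so no symbol receives label $K$.

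\section{Proof of Theorem \ref{thm:alg}}\label{apx:alg}
If $ML\ge|\cX|+KL$, giving every symbol its best label is feasible and optimal. Otherwise there are fewer than $KL$ dummy symbols, and linear time selection finds $a^\circ$ in $O(K|\cX|+K^2L)$ operations.

For distinct $j,k\in\{0,\dots,K\}$, consider the symbols with $a^\circ(x)=j$. Let $\cS_{jk}$ consist of the $2KL$ of them with the smallest $w(x,j)-w(x,k)$, or of all of them if there are fewer. Selection finds all these sets within the same time bound. Their union $\cS$ has $O(K^3L)$ elements.

The labeling $a$ of Theorem~\ref{thm:struct} differs from $a^\circ$ at no more than $2r(a)<2KL$ symbols. Suppose that $a^\circ(x)=j\ne k=a(x)$ and $x\notin\cS_{jk}$. Then $|\cS_{jk}|=2KL$, so some $x'\in\cS_{jk}$ has $a(x')=j$. Exchanging the labels of $x$ and $x'$ preserves the loads and the number of differences from $a^\circ$. It does not lower the weight, and it reduces the number of such symbols $x$ by one. Hence some optimal full labeling agrees with $a^\circ$ outside $\cS$ and has loads $MLP_{\hY}$ for some $P_{\hY}\in\cT$.

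For each candidate, finding the best labeling of this kind is a transportation problem from $\cS$ to the $K+1$ labels. Discard the candidate if it prescribes a negative load on $\cS$. Otherwise run the successive shortest path algorithm \cite{schrijver} from $a^\circ$, which is optimal for its own loads. By the definition of $\cT$, at most $(K-1)L$ unit augmentations are needed. Each is a shortest path computation on the labels, in which the arc $(j,k)$ has length
\[
\min\{w(x,j)-w(x,k):\ x\in\cS\text{ currently has label }j\}.
\]
With one heap per arc, an augmentation costs $O(K^3+K^2\log|\cS|)$. A candidate thus costs $K^{O(1)}L\log(2L)$, including the construction of the heaps. The candidates can be listed one coordinate at a time, since the count in Appendix~\ref{apx:exact} also bounds the number of partial vectors of each length. As $K^{O(1)}(100/9)^K=O(12^K)$, the time bound follows.

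For hardness, take a graph on $K$ vertices with maximum degree at most $3$. Let $X$ be a uniform edge and $Y$ a uniform endpoint of $X$, and use Hamming distortion with $D_2=0$. Then $\epsilon^*=1/2$ exactly when a feasible labeling assigns an endpoint to every edge. Since $L\ge3$, this happens exactly when the graph has a vertex cover of size at most $M$. On these graphs vertex cover is NP-complete \cite{gjs}, and it has no $2^{o(K)}$ algorithm under the exponential time hypothesis \cite{ipz,js}.

\section{Proofs of Theorem \ref{thm:bounds} and Corollary \ref{cor:ue}}\label{apx:bounds}
Fix $P_{\hY}$ and a set $\cA$ with $|\cA|\le(M-m+1)L$. Draw $m$ labels independently from $P_{\hY}$. Give each $x\in\cA$ a drawn label that minimizes $\pi(x,\cdot)$, and give label $0$ to the other symbols. At most $m$ loads are nonzero, so
\[
\sum_k\lceil\ell_k(a)/L\rceil<|\cA|/L+m\le M+1.
\]
The labeling is therefore feasible for every draw. For $x\in\cA$, the mean of $\pi(x,a(x))$ is $\int_0^1\eta_x(t)^m\,dt$. Lemma~\ref{lem:label} now gives \eqref{eq:ach}.

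For \eqref{eq:conv}, take an optimal labeling $a$ and let $\cA=\{x:a(x)\ne0\}$, so that $|\cA|\le ML$. Choose $P_{\hY}$ with mass at least $1/M$ on every nonzero label that $a$ uses. For $x\in\cA$ and $t\ge\pi(x,a(x))$ we have $\eta_x(t)\le1-1/M$. Hence $\int_0^1\eta_x(t)^m\,dt\le\pi(x,a(x))+e^{-m/M}$. Averaging over $X$ gives $B(m,ML)\le1-w(a)+e^{-m/M}$.

For the corollary, let $\beta=2^{1-\gamma}$. We may assume $\beta<1$. The set $\cA=\{x:\imath_X(x)\le D_1+\log M-\gamma\}$ has at most $M2^{D_1-\gamma}\le\beta ML$ elements. It is thus admissible in \eqref{eq:ach} with $m=M+1-\lceil\beta M\rceil\ge(1-\beta)M$. For $\eta\in[0,1]$, concavity in the exponent gives $1-\eta^m\ge(m/M)(1-\eta^M)$. Hence $\eta^m\le\eta^M+\beta$, which proves \eqref{eq:simple}.

\section{Proof of Theorem \ref{thm:third}}\label{apx:third}
Put $t_1=\log M+nD_1+\frac12\log n$ and $t_2=\log M-\frac12\log n$. Define
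\[
s_1=\frac{t_1-nH(X)}{\sqrt n},\qquad s_2=\frac{t_2-nR_2}{\sqrt n}.
\]
Our main task is to show that, uniformly for $s_2$ in a bounded interval,
\begin{equation}\label{eq:goal}
1-\epsilon^*=\Psi(s_1,s_2)+O(n^{-1/2}).
\end{equation}
Below, $n$ is large. The positive constants $c,C$ may change from line to line, and depend only on the single-letter problem and on that interval.

\subsection{Notation and standard estimates}
Let $\imath(x;k)=\jmath(x)+\lambda(D_2-\tilde d(x,k))$ and $\Gamma(x|k)=P_X(x)2^{\imath(x;k)}$. We use the optimality conditions for $R_2$, stated in \cite[Lemma 2]{tan}. First, $c_k:=\sum_x\Gamma(x|k)\le1$ for all $k$. Second, an optimal test channel with output distribution $Q$ has mean distortion $D_2$ and equals $W(k|x)=Q(k)2^{\imath(x;k)}$.

It follows that the optimal output distributions form the polytope $\cQ$ of distributions $Q$ with
\begin{equation}\label{eq:poly}
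\sum_kQ(k)\Gamma(x|k)=P_X(x)\ \text{ for all }x,\qquad\sum_{x,k}Q(k)\Gamma(x|k)\,\imath(x;k)=R_2.
\end{equation}
Indeed, the conditions above imply \eqref{eq:poly}. Conversely, \eqref{eq:poly} forces $c_k=1$ on the support of $Q$. Then $W$ has output $Q$, mutual information $R_2$ and distortion $D_2$. Write $\sigma^2(Q)=\sum_{x,k}Q(k)\Gamma(x|k)v(x,k)$, and choose $Q_\pm\in\cQ$ with $\sigma(Q_\pm)=\sigma_\pm$. The distribution function of $U$ is
\[
\psi(z)=\max_{\sigma_-\le\sigma\le\sigma_+}\Phi\big(z/(\lambda\sigma)\big).
\]
The maximum is attained at $\sigma_-$ for $z\ge0$ and at $\sigma_+$ for $z<0$.

For a source word $x^n$ of type $\hat P$, set
\[
\xi=1+\sqrt n\,\|\hat P-P_X\|_1,\qquad J=\sum_i\jmath(x_i),\qquad z=\frac{t_2-J}{\sqrt n}.
\]
Then $|J-nR_2|\le C\xi\sqrt n$ and $|z|\le C\xi$. Also $\EE[\xi^2]\le C$ and $\PP[\xi>\log n]=O(n^{-1/2})$. For an inference word $k^n$, set
\[
I=\sum_i\imath(x_i;k_i),\qquad\omega=\frac{I-J}{\sqrt n},\qquad\hat\sigma^2=\frac1n\sum_iv(x_i,k_i).
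\]
The inference succeeds exactly when $\lambda\sum_i(d_2(Y_i,k_i)-\tilde d(x_i,k_i))\le\omega\sqrt n$. If $\hat\sigma\ge\sigma_-/2$, the Berry--Esseen theorem gives
\begin{equation}\label{eq:be}
1-\pi(x^n,k^n)=\Phi\big(\omega/(\lambda\hat\sigma)\big)+O(n^{-1/2}).
\end{equation}
For any $\hat\sigma$, Hoeffding's inequality gives $1-\pi\le e^{-c\omega^2}$ if $\omega\le0$, and $\pi\le e^{-c\omega^2}$ if $\omega\ge0$.

Let $S$ be a sum of $n$ independent uniformly bounded variables, with variance at least $cn$. By the Berry--Esseen theorem, $S$ lies in any unit interval with probability $O(n^{-1/2})$. Summing a geometric series, as in \cite[Lemma 47]{ppv}, gives
\begin{equation}\label{eq:anti}
\EE\big[2^{-|S-t|}\big]\le Cn^{-1/2}\quad\text{for all }t.
\end{equation}

Finally, write $\imath_X(x^n)=\sum_i\imath_X(x_i)$ and
\[
p_n=\EE\big[\one\{\imath_X(X^n)\le t_1\}\,\psi(z)\big]=\PP\big[\imath_X(X^n)\le t_1,\ J+\sqrt n\,U\le t_2\big],
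\]
where $U$ is independent of $X^n$. For normalized sums of bounded i.i.d.\ vectors, the Gaussian approximation has error $O(n^{-1/2})$ uniformly over convex sets \cite{bentkus}. If the covariance is singular, this applies on its range. Conditioning on $U$, we get $p_n=\Psi(s_1,s_2)+O(n^{-1/2})$. It remains to compare $1-\epsilon^*$ with $p_n$.

\subsection{Converse}
Let $T$ be the joint type of $(x^n,k^n)$ and $\hat Q$ the type of $k^n$. Define
\[
\zeta=\sqrt n\sum_{x,k}|T(x,k)-\hat Q(k)\Gamma(x|k)|.
\]
\begin{lemma}\label{lem:tail}
For every fixed $k^n$, every $0\le\theta\le n^{1/4}$ and every $t\ge nR_2/2$,
\[
\PP[I+\theta\zeta>t]\le Cn^{-1/2}\,2^{\theta^2-t}.
\]
\end{lemma}
\begin{proof}
The variable $I+\theta\zeta$ is the maximum, over the finitely many sign arrays $\chi(x,k)\in\{-1,1\}$, of $S=\sum_i\varphi(X_i,k_i)$, where
\[
\varphi(x,k)=\imath(x;k)+\frac{\theta}{\sqrt n}\Big(\chi(x,k)-\sum_{x'}\Gamma(x'|k)\chi(x',k)\Big).
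\]
Fix $\chi$. We have $\sum_xP_X(x)2^{\varphi(x,k)}\le2^{\theta^2/n}$ for every $k$. If $c_k=1$ this is Hoeffding's lemma. If $c_k<1$, the sum is at most $c_k2^{2n^{-1/4}}\le1$. Let $\tilde{\EE}$ refer to independent $X_i$ with laws proportional to $P_X(x)2^{\varphi(x,k_i)}$. Then
\[
\PP[S>t]\le2^{\theta^2}\,\tilde{\EE}\big[2^{-S}\one\{S>t\}\big].
\]
If $\imath(\cdot\,;k)$ is constant, it equals $\log c_k\le0$. Also $S\le I+2n^{3/4}$. Hence the event $S>t$ is empty unless $\imath(\cdot\,;k_i)$ is nonconstant for at least $cn$ positions $i$. In that case the tilted variance of $S$ is of order $n$, and \eqref{eq:anti} finishes the proof.
\end{proof}

Take an optimal labeling $a$ of $\cX^n$ and let $\cA=\{x^n:a(x^n)\ne0\}$. Since $|\cA|\le M2^{nD_1}$,
\begin{equation}\label{eq:list}
\PP[X^n\in\cA,\ \imath_X(X^n)>t_1]\le n^{-1/2}.
\end{equation}
For $x^n\in\cA$ take $k^n=a(x^n)$, and let $\Delta$ be the least nonnegative number such that
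\begin{equation}\label{eq:delta}
\omega\le z+\frac{\Delta+2\theta^2-\theta\zeta}{\sqrt n}\quad\text{for all integers }0\le\theta\le n^{1/4}.
\end{equation}
Set $\Delta=0$ outside $\cA$. If $\Delta>u\ge0$, then $I+\theta\zeta>t_2+u+2\theta^2$ for some $\theta$ and for one of the at most $M$ words used by $a$. By Lemma~\ref{lem:tail} and a union bound,
\[
\PP[\Delta>u]\le CMn^{-1/2}2^{-t_2-u}\sum_{\theta\ge0}2^{-\theta^2}\le C2^{-u}.
\]
In particular $\EE[\Delta]\le C$.

The words of $\cA$ with $\xi>\log n$, $\Delta>\sqrt n$ or $\omega<-\log n$ contribute $O(n^{-1/2})$ to $w(a)$. Consider any other word of $\cA$. Taking $\theta=0$ in \eqref{eq:delta} gives $\omega\le C\xi$. Taking $\theta=\lfloor n^{1/4}\rfloor$ gives $\zeta\le Cn^{1/4}\log n$.

The distribution $\hat Q$ violates the equations \eqref{eq:poly} by at most $C(\zeta+\xi+|\omega|)/\sqrt n$. For the second equation this uses $|I-nR_2|\le(|\omega|+C\xi)\sqrt n$. By Hoffman's theorem \cite{hoffman}, the distance to a fixed nonempty polyhedron is at most a constant times the violation of its constraints. Applying this to $\cQ$, we find $\sigma\in[\sigma_-,\sigma_+]$ with
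\[
|\hat\sigma-\sigma|\le C(\zeta+\xi+|\omega|)/\sqrt n=o(1).
\]
Since $|z|\le C\xi$, there is a constant $C_1$ such that $\theta=\lceil C_1\xi\rceil$ satisfies
\[
|z-z\hat\sigma/\sigma|\le\theta(\zeta+\xi+|\omega|)/\sqrt n.
\]
Use this $\theta$ in \eqref{eq:delta}. The terms in $\zeta$ cancel, leaving
\[
\omega\le\frac{z\hat\sigma}{\sigma}+\frac{\Delta+2\theta^2+\theta\xi+\theta|\omega|}{\sqrt n}.
\]
Either $\omega\le z\hat\sigma/\sigma$, or else $\omega\ge-C\xi$ and so $|\omega|\le C\xi$. In both cases $\omega/\hat\sigma\le z/\sigma+C(\Delta+\xi^2)/\sqrt n$. By \eqref{eq:be},
\[
1-\pi(x^n,a(x^n))\le\psi(z)+C(\Delta+\xi^2)/\sqrt n.
\]
Averaging over $X^n$ and using \eqref{eq:list} gives $1-\epsilon^*\le p_n+O(n^{-1/2})$.

\subsection{Achievability}
\begin{lemma}\label{lem:ball}
Let $Q\in\{Q_-,Q_+\}$. Fix $x^n$ and $t$ such that $\rho:=\xi+|t-nR_2|/\sqrt n\le n^{1/4}$. If $k^n$ is drawn from $Q^n$, then
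\[
\PP\big[I\ge t,\ |\hat\sigma-\sigma(Q)|\le C\rho/\sqrt n\big]\ge n^{-1/2}\,2^{-t-C\rho^2}.
\]
\end{lemma}
\begin{proof}
Restrict the labels to the support of $Q$, where $W(k|x)=Q(k)2^{\imath(x;k)}>0$. As $R_2>0$, there are $x_0,k_0,k_1$ with $\imath(x_0;k_0)\ne\imath(x_0;k_1)$. Given $x^n$, the joint type is determined by the counts $nT(x,k)$ with $k\ne k_0$. Let $d$ be their number.

Let each of these counts except $nT(x_0,k_1)$ range over the integers within $\sqrt n$ of its central value $n\hat P(x)W(k|x)$. There are at least $n^{(d-1)/2}$ choices. The sum $I$ is affine in the counts and equals $nR_2+O(\xi\sqrt n)$ at the central values. Its slope in $nT(x_0,k_1)$ is a nonzero constant. For each choice, we can therefore pick the last count within $C\rho\sqrt n$ of its central value so that $t\le I\le t+C$.

All counts, including those with $k=k_0$, are now within $C\rho\sqrt n=o(n)$ of $nP_X(x)W(k|x)$. Hence they are positive, and $\hat\sigma$ satisfies the stated bound. Their conditional divergence from $W$ is at most $C\rho^2/n$. By Stirling's formula, each of these joint types has probability at least $n^{-d/2}2^{-C\rho^2}$ under $W^n(\cdot|x^n)$. Sum over the types and use $Q^n(k^n)=W^n(k^n|x^n)2^{-I}$.
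\end{proof}

We apply \eqref{eq:ach} with
\[
m=\lceil M/2\rceil,\qquad P_{\hY}=\tfrac12(Q_-^n+Q_+^n),\qquad\cA=\{x^n:\imath_X(x^n)\le t_1-C_0\}.
\]
By \eqref{eq:anti},
\[
|\cA|=\EE\big[2^{\imath_X(X^n)}\one\{X^n\in\cA\}\big]\le C2^{-C_0}M2^{nD_1}.
\]
For a large constant $C_0$, this is at most $(M-m+1)\lfloor2^{nD_1}\rfloor$, as required.

Fix $x^n$ with $\xi\le\log n$. Take $Q=Q_-$ if $z\ge0$ and $Q=Q_+$ otherwise. For an integer $0\le u\le\log n$, apply Lemma~\ref{lem:ball} with $t=t_2-C_2\xi^2-u$. For any fixed $C_2$ and large $n$, we have $\rho\le(|s_2|+2)\xi$. We can thus fix $C_2$ so that a word drawn from $P_{\hY}$ satisfies the event of the lemma with probability at least $2^u/(2M)$. The probability that none of the $m$ words does so is at most $\exp(-2^{u-2})$.

The function $\Phi(\omega/(\lambda\sigma))$ is increasing in $\omega$, and it is Lipschitz in $(\omega,\sigma)$ for $\sigma\ge\sigma_-/2$. By \eqref{eq:be}, a word satisfying the event has
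\[
1-\pi(x^n,k^n)\ge\psi(z)-C(\xi^2+u)/\sqrt n.
\]
The probabilities $\exp(-2^{u-2})$ are summable in $u$, and the one for $u=\lfloor\log n\rfloor$ is at most $e^{-n/8}$. The best of the $m$ words therefore has mean success probability
\[
1-\int_0^1\eta_{x^n}(t)^m\,dt\ge\psi(z)-C\xi^2/\sqrt n.
\]
Average over $X^n\in\cA$. Since $\PP[t_1-C_0<\imath_X(X^n)\le t_1]=O(n^{-1/2})$, we obtain $1-\epsilon^*\ge p_n-O(n^{-1/2})$. This proves \eqref{eq:goal}.

\subsection{Solving for the code size}
Write $G_2=\beta G_1+G'$ with $G'$ independent of $G_1$. Let $f_1$ be the density of $G_1$, and let $f_0$ and $F_0$ be the density and distribution function of $G'+U$. The density $f_0$ is positive, bounded and of bounded variation. We have
\begin{equation}\label{eq:partials}
\Psi_1=f_1(s_1)F_0(s_2-\beta s_1),\qquad\Psi_2=\int_{-\infty}^{s_1}f_1(g)f_0(s_2-\beta g)\,dg .
\end{equation}
Both are positive and Lipschitz. For the dependence of $\Psi_2$ on $s_2$, this follows from bounded variation when $\beta\ne0$. When $\beta=0$, the variable $G'=G_2$ has positive variance, so $f_0$ itself is Lipschitz. In particular, $s$ is uniquely defined in each case of the theorem.

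Let $\log M=n\max\{R_1,R_2\}+s\sqrt n+\kappa\log n+b$ for a constant $b$. Rounding $M$ to an integer changes $b$ by $o(1)$. If $R_1=R_2$, then
\[
s_1=s+\frac{(\kappa+\frac12)\log n+b}{\sqrt n},\qquad s_2=s+\frac{(\kappa-\frac12)\log n+b}{\sqrt n}.
\]
Expand \eqref{eq:goal} around $(s,s)$. The Taylor remainder is $O(n^{-1}\log^2n)$, and \eqref{eq:kappa} makes the terms in $\log n$ cancel. Hence
\begin{equation}\label{eq:invert}
\epsilon^*=\epsilon-\frac{\alpha b+O(1)}{\sqrt n},
\end{equation}
where $\alpha=\Psi_1(s,s)+\Psi_2(s,s)>0$ and, for large $n$, the $O(1)$ bound does not depend on $b$.

If $R_1<R_2$, then $s_1\ge c\sqrt n$ and $s_2=s+b/\sqrt n$. Now \eqref{eq:goal} gives \eqref{eq:invert} with $\alpha$ equal to the density of $G_2+U$ at $s$.

If $R_1>R_2$, then $s_1=s+b/\sqrt n$, and \eqref{eq:list} gives $1-\epsilon^*\le\Psi(s_1,\infty)+O(n^{-1/2})$. For the reverse inequality, use the same $m$, $P_{\hY}$ and $\cA$ as above, and apply Lemma~\ref{lem:ball} with $t=nR_2+n^{2/3}$. Neither that lemma nor \eqref{eq:list} needs $s_2$ to be bounded. When $\xi\le\log n$, the expected number of drawn words with $I\ge t$ is exponentially large. Each such word has $\omega\ge n^{1/6}-C\log n$, and so $\pi=O(n^{-1/2})$. Thus $1-\epsilon^*=\Psi(s_1,\infty)+O(n^{-1/2})$, and \eqref{eq:invert} holds with $\alpha=f_1(s)$.

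In all three cases, \eqref{eq:invert} gives $\epsilon^*<\epsilon$ for a large positive constant $b$, and $\epsilon^*>\epsilon$ for a large negative one. Since $\epsilon^*$ is nonincreasing in $M$, the theorem follows.

\end{document}
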